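\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\e{{\bf e}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\mF{{\mathbb F}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\ii{{\rm i}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Partial $\ell_1$ optimization in real and complex random linear systems -- exact finite dimensional performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Stojnic \cite{StoPar} determined, for all dimensions, the probability that the partial $\ell_1$ fails to find the sparse solution of a real Gaussian linear system. We extend this characterization to complex systems, with arbitrary weights. Over $\mC$ the descent cone is not polyhedral and the null space is not uniformly distributed among real subspaces, so the angle sums and conic intrinsic volumes of the real theory do not apply. We first derive an exact formula by one argument that covers both fields. In the complex case we then reduce it to a finite sum of positive terms. For the partial $\ell_1$ each term is a rational number times a one dimensional integral. From this sum we obtain the Gaussian shape and the width of the complex phase transition, and the probabilities of failure and of success on the two sides of it up to a factor $1+o(1)$. All results carry over to the hidden partial $\ell_1$.

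\vspace*{0.2in}\noindent{\bf Index Terms: Finite dimensions; partial $\ell_1$; complex linear systems; sparse solutions}.

\section{Introduction}

This paper concerns the exact probability with which $\ell_1$ type programs solve a random under-determined linear system. Let $\mF$ be $\mR$ or $\mC$, and let $\nu\in\{1,2\}$ be its real dimension. An element of $\mF$ is \emph{standard Gaussian} if it has density $\pi^{-\nu/2}e^{-|z|^2}$. Let $A\in\mF^{m\times n}$, $m\le n$, have independent standard Gaussian entries. Let $\tilde\x\in\mF^n$ be a fixed vector with $k$ nonzero entries, and let $\y=A\tilde\x$. Given weights $\lambda_i\ge0$, one tries to recover $\tilde\x$ through
\begin{equation}\label{eq:prog}
\min_{\x\in\mF^n}\ \sum_{i=1}^n\lambda_i|\x_i|\qquad\mbox{subject to}\qquad A\x=\y .
\end{equation}
We write $p_{err}$ for the probability that $\tilde\x$ is not the unique solution of (\ref{eq:prog}). This event depends on $A$ only through its null space. Our results therefore hold whenever the null space is uniformly distributed on the Grassmannian over $\mF$.

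\subsection{Partial $\ell_1$ -- definitions and prior work}

The \emph{partial} $\ell_1$ of Vaswani and Lu \cite{VL} uses a known set $\Pi\subset\supp(\tilde\x)$ of cardinality $k_\eta<k$. It takes $\lambda_i=0$ on $\Pi$ and $\lambda_i=1$ elsewhere, so $k_\eta=0$ gives the standard $\ell_1$. We denote its failure probability by $p^{(p)}_{err}(k,m,n,k_\eta)$.

For $\mF=\mR$, the main theorem of \cite{StoPar} (Theorem 2 there) expresses $p^{(p)}_{err}$ as a sum of products of explicit internal and external angles. The standard $\ell_1$ had been treated through such angles in \cite{Don,StoFin}, and weighted versions are studied in \cite{KXAH,DJRV}. The theory of conic intrinsic volumes now describes the real case in much detail. It gives concentration \cite{ALMT}, central and local limit theorems \cite{GNP,Kab}, and log-concavity \cite{FW}. These results reach the recovery problem through the conic Crofton formula, which needs the law of the null space to be invariant under the full orthogonal group.

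Complex systems are the natural model in radar and in magnetic resonance imaging, and much less is known about them. Their phase transition was measured in \cite{YZX}, and its location was derived through message passing in \cite{MAYB}. We know of no exact finite dimensional formula for them, even when $k_\eta=0$. Such a formula cannot be obtained by treating $m$ complex equations as $2m$ real Gaussian equations for a vector with blocks of length two. For example, let $k=m=1$ and $n=2$. The complex standard $\ell_1$ fails with probability $1/2$ by symmetry, whereas the real block model fails with probability $\mP(\chi_2^2>\chi_1^2)=1/\sqrt2$.

We prove (Theorem \ref{thm:main}) that for $\mF=\mC$ and $k\le m\le n$
\begin{equation}\label{eq:main}
p^{(p)}_{err}(k,m,n,k_\eta)=\sum_{\substack{r,b\ge0,\ r+b>m-k\\ 2r+b\le n-k}}
\frac{(n-k)!}{r!\,r!\,b!\,(n-k-2r-b)!}\ \phi_{int}(r,b)\,\phi_{ext}(r,b).
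\end{equation}
Here $\phi_{int}$ is the one dimensional integral (\ref{eq:phiint}) and $\phi_{ext}$ is the rational number (\ref{eq:phiext}). The theorem covers all weights and both fields. Its real case is another expression for the probabilities that the angle sums give; the new content is the complex case. Theorem \ref{thm:asym} derives sharp asymptotics from (\ref{eq:main}). It recovers the known location of the complex transition and adds its width, its shape, and both tails with their constants.

The closest geometric work is that of Abardia, Gallego and Solanes \cite{AGS} (see also \cite{BFS}). They express the measure of the complex planes meeting a regular domain of complex projective space, counted with Euler characteristic, through Hermitian intrinsic volumes. Our problem is of this type, with a polydisc as the domain. The plan of first computing a variation of this measure and then integrating it comes from \cite{AGS}, and the central binomial coefficients below also occur in their formula. We do not use their theorem, and work directly with the optimality conditions of a convex program.

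Section \ref{sec:par} contains the analysis of (\ref{eq:prog}) and of the partial $\ell_1$. Section \ref{sec:hid} treats the variant defined next.

\subsection{Hidden partial $\ell_1$ -- definitions}

In the \emph{hidden partial} $\ell_1$, also analyzed in \cite{StoPar}, one has an estimate $\kappa\subset\{1,\dots,n\}$ of the support that may contain wrong indices. The weights are $0$ on $\kappa$ and $1$ elsewhere. We set $k_\eta=|\kappa\cap\supp(\tilde\x)|<k$ and denote the failure probability by $p^{(hp)}_{err}$.

\section{Partial $\ell_1$ -- finite dimensional analysis over $\mR$ and $\mC$}\label{sec:par}

We work with general weights. Put
\begin{equation}\label{eq:params}
T=\supp(\tilde\x)\cup\{i:\lambda_i=0\},\qquad N=n-|T|,\qquad p=m-|T|,\qquad
\sigma=\sum_{i\in\supp(\tilde\x)}\lambda_i^2 .
\end{equation}
We assume $\sigma>0$ and label the indices outside $T$ by $1,\dots,N$. For the partial $\ell_1$ we have $N=n-k$, $p=m-k$, $\sigma=k-k_\eta$ and $\lambda_1=\dots=\lambda_N=1$. The starting point is the standard subgradient criterion (see, e.g., \cite[Chapter 4]{FR} for unit weights).

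\begin{theorem}[Dual certificates]\label{thm:cert}
Let ${\bf u}\in\mF^T$ have entries $\lambda_i\tilde\x_i/|\tilde\x_i|$ on $\supp(\tilde\x)$ and $0$ elsewhere. Then $\tilde\x$ solves (\ref{eq:prog}) if and only if some $\z=A^*\xi$ satisfies $\z_T={\bf u}$ and $|\z_i|\le\lambda_i$ for $i\notin T$. If these inequalities are strict and $A_T$ is injective, then $\tilde\x$ is the only solution.
\end{theorem}

Indeed, the first statement says that a subgradient at $\tilde\x$ is orthogonal to the null space. Strict inequalities force every solution to vanish outside $T$, which gives the second.

If $p<0$, then almost surely ${\bf u}$ is not in the range of $A_T^*$, so $p_{err}=1$. If $p=N$, then $A$ is invertible and $p_{err}=0$. Let $0\le p<N$. A unitary change of the columns in $T$ turns ${\bf u}$ into $(\sqrt\sigma,0,\dots,0)$. The $|T|-1$ homogeneous equations then confine $\xi$ to a subspace of dimension $p+1$ that is independent of the other columns. We are thus led to a standard Gaussian $G\in\mF^{(N+1)\times(p+1)}$, with rows indexed by $0,\dots,N$, and to
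\begin{equation}\label{eq:rho}
\rho_*=\min\{\rho:\ \z=G\xi,\ \xi\in\mF^{p+1},\ \z_0=1,\ |\z_i|\le\rho\lambda_i\ \ (1\le i\le N)\}.
\end{equation}
Almost surely the minimum is attained and $0<\rho_*<\infty$, because row $0$ is nonzero and the other rows have rank $p+1$. Recovery succeeds if $\rho_*^{-2}>\sigma$ and fails if $\rho_*^{-2}<\sigma$. We will show that $\rho_*^{-2}$ has a density $f_p$, so that
\begin{equation}\label{eq:cdf}
p_{err}=\int_0^\sigma f_p(\sigma')\,d\sigma'.
\end{equation}
Since (\ref{eq:rho}) does not involve $\sigma$, we now treat $\sigma$ as a variable, tied to $\rho$ by $\sigma=\rho^{-2}$.

The Lagrangian of (\ref{eq:rho}) is $\rho+\re(\bar\w_0(\z_0-1))+\sum_i\mu_i(|\z_i|-\rho\lambda_i)$. Let $J=\{i:\mu_i>0\}$ and $j=|J|$. Put $\w_i=\mu_i\z_i/|\z_i|$ for $i\in J$ and $\w_i=0$ for the other $i\ge1$. The optimality conditions are
\begin{equation}\label{eq:kkt}
G^*\w=0,\qquad \sum_{i\in J}\lambda_i\mu_i=1,\qquad \z_0=1,\qquad |\z_i|=\rho\lambda_i\quad(i\in J),
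\end{equation}
together with $|\z_i|\le\rho\lambda_i$ for $i\notin J$. Here and below, $i\notin J$ refers to $\{1,\dots,N\}\setminus J$. By Slater's condition, the solutions $(\xi,\rho,\w_0,\mu)$ for all $J$ together form the nonempty convex set of saddle points. All of them have $\rho=\rho_*$.

We count these solutions with the Kac--Rice formula, in the following form. Let $\Psi(G,t)$ be smooth, where $t$ and the values of $\Psi$ have the same real dimension, and let $\partial_G\Psi$ be surjective on $\{\Psi=0\}$. Then, for every measurable $H\ge0$,
\begin{equation}\label{eq:KR}
\mE\sum_{t:\,\Psi(G,t)=0}H(G,t)=\int\mE\big[H(G,t)\,|\det\partial_t\Psi(G,t)|\,\delta(\Psi(G,t))\big]\,dt .
\end{equation}
The symbol $\delta$ stands for integration over the level set with the coarea normalization. Formula (\ref{eq:KR}) results from the area and coarea formulas for the two projections of the manifold $\{\Psi=0\}$; see \cite[Section 13.2]{BCSS}. It does not assume that the zeros in $t$ are nondegenerate.

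Fix $J$. For $E\subset J$ we use the notation
\[
\tau_i=\frac{\mu_i}{\lambda_i},\qquad \tau^E=\prod_{i\in E}\tau_i,\qquad L_E=\sum_{i\in E}\lambda_i^2,\qquad S_E=\sum_{i\in E}\lambda_i^2\tau_i,\qquad R_E=\sum_{i\in E}\lambda_i^2\tau_i^2,
\]
and we put $S=S_J$, $Q=R_J+S^2/\sigma$ and $s=1/\|\xi\|_2$. Let $\mathcal J$ be the absolute Jacobian determinant of (\ref{eq:kkt}) with respect to $(\xi,\rho,\w_0,\mu_J)$. The component of $G^*\w$ along $\xi$ is
\[
s\,\z^*\w=s\Big((\w_0+\rho)+(\bar\z_0-1)\w_0+\sum_{i\in J}\mu_i(|\z_i|-\rho\lambda_i)+\rho(S-1)\Big).
\]
This equation may therefore be replaced by $\w_0=-\rho$, which divides the Jacobian by $s^\nu$. We use $\w_0=-\rho$ and $S=1$ to eliminate $\w_0$ and one $\mu_i$. Then $\|\w\|_2^2=Q$. We apply (\ref{eq:KR}) to the remaining equations, written in a local orthonormal frame of $\xi^\perp$. For them
\[
|\det\partial_t\Psi|\,dt=s^{-\nu}\mathcal J\,\delta(S-1)\,d\mu\,d\xi\,d\rho .
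\]

For fixed $\xi$, rotate $\mF^{p+1}$ so that $G=[\,s\z\ \ G'\,]$. The remaining equations are $\z_0=1$, $|\z_i|=\rho\lambda_i$ on $J$, and $G'^*\w=0$. Their derivative in $G$ is block triangular and surjective. The entries of $s\z$ are standard Gaussian, so their moduli have distribution function $F_1(x)=\erf(x)$ or $F_2(x)=1-e^{-x^2}$, according to $\nu$. Given $\z$, the vector $G'^*\w$ has density $(\pi Q)^{-\nu p/2}$ at zero. The delta functions and the inequalities thus contribute
\[
\pi^{-\nu/2}s^\nu e^{-s^2}\ \prod_{i\in J}sF_\nu'(s\rho\lambda_i)\ \prod_{i\notin J}F_\nu(s\rho\lambda_i)\ (\pi Q)^{-\nu p/2}.
\]
In polar coordinates $d\xi$ becomes $2\pi^{\nu(p+1)/2}\,\Gamma(\nu(p+1)/2)^{-1}s^{-\nu(p+1)-1}ds$. We show below that
\[
\mE[\mathcal J\mid\z,\ G'^*\w=0]=s^{2\nu}\mathcal M,
\]
where $\mathcal M$ depends only on $\rho$ and $\mu$. Set $b=\nu p+1-j$ and note that $|d\rho/d\sigma|=\rho^3/2$. The expected number of solutions with active set $J$, per unit of $\sigma$, is then
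\begin{equation}\label{eq:concept}
f_{p,J}(\sigma)=\frac{\rho^3}{\Gamma(\nu(p+1)/2)}\ I_{int}\,I_{ext},
\end{equation}
where
\begin{align}
I_{int}&=\int_{\mR_+^J}\mathcal M\,Q^{-\nu p/2}\,\delta(S-1)\,d\mu,\label{eq:Iint}\\
I_{ext}&=\int_0^\infty s^{\nu-b}e^{-s^2}\prod_{i\in J}F_\nu'(s\rho\lambda_i)\prod_{i\notin J}F_\nu(s\rho\lambda_i)\,ds.\label{eq:Iext}
\end{align}
If $\mathcal M$ vanishes identically, then $f_{p,J}=0$.

The factors $I_{int}$ and $I_{ext}$ take the place of the internal and external angles, and we compute them in turn. The computation shows that every $f_{p,J}$ is continuous on $(0,\infty)$. Hence the set of saddle points is almost surely finite. Being convex and nonempty, it is a single point. Consequently $f_p=\sum_Jf_{p,J}$ is the density of $\rho_*^{-2}$.

\subsection{Internal factors}

\subsubsection{Determining $\mathcal M$}

Multiply each row $i\in J$ of $G$ by $\bar\z_i/|\z_i|$. This changes neither $\mathcal J$ nor the law of $G'$. We may thus assume that $\z_i=\rho\lambda_i$ on $J$, so that $\w=(-\rho,\mu)$ is real. Under the conditioning, the $p$ columns of $G'$ are independent standard Gaussian vectors in $\w^\perp$.

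Let $\dot\z=G\dot\xi$. The differentials of the constraints are the $\nu+j$ real linear forms
\begin{equation}\label{eq:forms}
\mbox{the $\nu$ real components of }\dot\z_0,\qquad \re\dot\z_i-\lambda_i\dot\rho\quad(i\in J),
\end{equation}
in the $\nu(p+1)+1$ real variables $(\dot\xi,\dot\rho)$. Let $K$ be their matrix. Let $V$ be the matrix of the Hessian of the Lagrangian, which is the quadratic form $\sum_{i\in J}(\tau_i/\rho)(\im\dot\z_i)^2$. Then
\[
\mathcal J=\left|\det\begin{pmatrix}V&K^T\\K&0\end{pmatrix}\right|,
\]
and this is the coefficient of $t^{\nu+j}$ in $\det(V+tK^TK)$. The Cauchy--Binet formula gives
\[
\mathcal J=\rho^{-b}\sum_{B\subset J,\ |B|=b}\tau^B\,\Delta_B^2,
\]
where $\Delta_B$ is the determinant of the forms (\ref{eq:forms}) together with $\im\dot\z_i$, $i\in B$. In particular, $\mathcal J$ vanishes except in the following cases:
\begin{equation}\label{eq:cases}
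\mF=\mR:\quad j=p+1,\ b=0;\qquad\qquad \mF=\mC:\quad j=p+r+1,\ b=p-r,\ 0\le r\le p.
\end{equation}

In these cases $j>b$, so we can pick $i_0\in J\setminus B$. Define the rows $Y_i=G'_i-\rho\lambda_iG'_0$ for $i\in J$. The form $\dot\z_i-\rho\lambda_i\dot\z_0$ is $Y_i$ applied to the last $p$ coordinates of $\dot\xi$. After these row operations, the first coordinate of $\dot\xi$ occurs only in $\dot\z_0$, where it has coefficient $s$. Moreover, $\sum_i\mu_iY_i=\w^*G'=0$ and $\sum_i\mu_i\lambda_i=1$. It follows that
\[
|\Delta_B|=\frac{s^\nu}{\mu_{i_0}}\,\big|\det\big(\re Y_{J\setminus i_0};\ \im Y_B\big)\big|,
\]
where $\re Y_i$ and $\im Y_i$ denote the real and imaginary parts of the linear form $Y_i$ on $\mF^p\cong\mR^{\nu p}$.

Let $C$ be the Gram matrix of the projections of the vectors $\e_i-\rho\lambda_i\e_0$ onto $\w^\perp$. The key point is that $C$ is real. Order $J\setminus i_0$ with $B$ first, and let $\mathcal L$ be the real lower triangular Cholesky factor of $C_{J\setminus i_0}$. In law, $Y_{J\setminus i_0}=\mathcal LY'$ with $Y'$ standard Gaussian. The matrix $\mathcal L$ acts separately on real and imaginary parts, and $Y_B$ involves only $Y'_B$. Therefore
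\[
\mE\Delta_B^2=\frac{s^{2\nu}}{\mu_{i_0}^2}\,\det C_{J\setminus i_0}\,\det C_B\ \mE\det(\re Y';\im Y'_B)^2 .
\]

For $\mF=\mR$ the last expectation is $2^{-p}p!$. For $\mF=\mC$ we use Gram--Schmidt. The $2b$ real forms from the rows in $B$ span the volume $\det(Y'_BY_B'^*)$. This is a product of independent Gamma variables with shapes $r+1,\dots,p$, so its second moment is $\prod_{i=r+1}^pi(i+1)$. The other $2r$ forms, projected onto the orthogonal complement, give an independent $2r\times2r$ matrix with independent ${\cal N}(0,1/2)$ entries. Its determinant has second moment $4^{-r}(2r)!$. Hence
\[
\mE\det(\re Y';\im Y'_B)^2=p!\,(p+1)!\,c_r,\qquad\mbox{where}\qquad \gamma_r=4^{-r}\binom{2r}{r},\quad c_r=\frac{\gamma_r}{r+1}.
\]

It remains to find $\det C_E$ for $E\subsetneq J$. The vectors $\e_i-\rho\lambda_i\e_0$, $i\in E$, have Gram determinant $1+\rho^2L_E$. To obtain $\det C_E$ one multiplies this by the squared distance of $\w/\sqrt Q$ from their span. Within the coordinates $\{0\}\cup E$, the normal of the span is $\e_0+\rho\sum_{i\in E}\lambda_i\e_i$, and its inner product with $\w$ is $-\rho S_{J\setminus E}$. Thus
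\[
\det C_E=\frac{\rho^2}{Q}\big((\sigma+L_E)R_{J\setminus E}+S_{J\setminus E}^2\big),\qquad
\det C_{J\setminus i_0}=\frac{\rho^2\mu_{i_0}^2}{Q}(\sigma+L_J).
\]
Altogether,
\begin{equation}\label{eq:M}
\mathcal M=\begin{cases}2^{-p}p!\,\rho^2(\sigma+L_J)\,Q^{-1},&\mF=\mR,\\[2pt]
p!\,(p+1)!\,c_r\,\rho^{4-b}(\sigma+L_J)\,Q^{-2}\,W,&\mF=\mC,\end{cases}
\end{equation}
where
\[
W=\sum_{B\subset J,\ |B|=b}\tau^B\big((\sigma+L_B)R_{J\setminus B}+S_{J\setminus B}^2\big).
\]

\subsubsection{Determining $I_{int}$}

If $P$ is a homogeneous polynomial of degree $d$, integration along rays gives
\begin{equation}\label{eq:rays}
\int_{\mR_+^J}SPe^{-Q}d\mu=\frac12\Gamma\Big(\frac{j+d+1}2\Big)\int_{\mR_+^J}P\,Q^{-(j+d+1)/2}\,\delta(S-1)\,d\mu .
\end{equation}
For $\mF=\mR$ we take $P=1$ and obtain
\begin{equation}\label{eq:intR}
I_{int}=\frac{2^{1-p}p!}{\Gamma(p/2+1)}\,\rho^2(\sigma+L_J)\int_{\mR_+^J}Se^{-Q}d\mu .
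\end{equation}

For $\mF=\mC$ and a polynomial $P$ in $\tau$, define
\begin{equation}\label{eq:bracket}
\la P\ra_J=\int_{\mR_+^J}P\,e^{-Q}\prod_{i\in J}2\lambda_i^2\,d\tau_i,\qquad
[P]_J=\sum_{i\in J}\lambda_i^2\,\la P|_{\tau_i=0}\ra_{J\setminus i},
\end{equation}
with $\la1\ra_\emptyset=1$. We have $\partial_iQ=2\lambda_i^2(\tau_i+S/\sigma)$, where $\partial_i=\partial/\partial\tau_i$. Integration by parts gives
\begin{equation}\label{eq:ibp1}
\lambda_i^2\la(\tau_i+S/\sigma)P\ra_J=\tfrac12\la\partial_iP\ra_J+\lambda_i^2\la P|_{\tau_i=0}\ra_{J\setminus i}.
\end{equation}
Summing over $i\in J$, with $\mathcal D=\sum_{i\in J}\partial_i$, we get
\begin{equation}\label{eq:ibp2}
(\sigma+L_J)\la SP\ra_J=\sigma\big(\tfrac12\la\mathcal DP\ra_J+[P]_J\big).
\end{equation}
We need the polynomials
\begin{equation}\label{eq:polys}
e_b=\sum_{B\subset J,\ |B|=b}\tau^B,\qquad g_b=\sum_{B\subset J,\ |B|=b}L_B\tau^B,\qquad h_{r,b}=(2r+1)Se_b+g_{b+1}.
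\end{equation}
They vanish for $b<0$. Setting $\tau_i=0$ in any of them gives the same polynomial for $J\setminus i$.

To simplify $W$, note that
\[
\tau^B\big(L_BR_{J\setminus B}-S_BS_{J\setminus B}\big)=\sum_{i\in J\setminus B,\ i'\in B}\tau^{B\setminus i'}\lambda_i^2\lambda_{i'}^2\,\tau_i\tau_{i'}(\tau_i-\tau_{i'}).
\]
Exchanging the roles of $i$ and $i'$ reverses the sign of a term, so these expressions sum to zero over $B$. Hence
\[
W=\sigma\sum_{|B|=b}\ \sum_{i\in J\setminus B}\lambda_i^2(\tau_i+S/\sigma)\,\tau_i\tau^B .
\]
Apply (\ref{eq:ibp1}) with $P=S\tau_i\tau^B$. Since $j-b=2r+1$, this gives $\la SW\ra_J=\frac\sigma2\la h_{r,b}\ra_J$. Now use (\ref{eq:rays}) with $P=W$, for which $(j+d+1)/2=p+2$. We arrive at
\begin{equation}\label{eq:intC}
I_{int}\prod_{i\in J}2\lambda_i=p!\,c_r\,\rho^{2-b}(\sigma+L_J)\,\la h_{r,b}\ra_J .
\end{equation}

Only the integrals $\la e_b\ra_J$ with $|J|=2r+b$ will remain in the final formula. For unit weights they are one dimensional. Indeed, $e^{-S^2/\sigma}=\sqrt{\sigma/\pi}\int_\mR e^{-\sigma y^2+2\ii yS}dy$. Let
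\[
\varphi(y)=\int_0^\infty e^{-\mu^2+2\ii y\mu}d\mu=\tfrac{\sqrt\pi}{2}\,e^{-y^2}\big(1+\ii\erfi(y)\big),
\]
so that $\int_0^\infty2\mu e^{-\mu^2+2\ii y\mu}d\mu=1+2\ii y\varphi(y)$. Then $\la e_b\ra_J=4^r\binom{2r+b}{b}\phi_{int}(r,b)$, where
\begin{equation}\label{eq:phiint}
\phi_{int}(r,b)=\sqrt{\frac\sigma\pi}\int_{-\infty}^\infty e^{-\sigma y^2}\,\varphi(y)^{2r}\,\big(1+2\ii y\varphi(y)\big)^b\,dy .
\end{equation}

\subsection{External factors}

\subsubsection{Determining $I_{ext}$}

For $\mF=\mR$, substitute $x=s\rho$ in (\ref{eq:Iext}). Combine the result with (\ref{eq:concept}), (\ref{eq:intR}) and the identity $\Gamma(\frac{p+1}2)\Gamma(\frac p2+1)=2^{-p}p!\sqrt\pi$. This gives
\begin{equation}\label{eq:fR}
f_p(\sigma)=\Big(\frac2{\sqrt\pi}\Big)^{p+2}\sum_{|J|=p+1}\frac{\sigma+L_J}{\sigma^{3/2}}\int_{\mR_+^J}Se^{-Q}d\mu\int_0^\infty xe^{-(\sigma+L_J)x^2}\prod_{i\notin J}\erf(\lambda_ix)\,dx .
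\end{equation}

For $\mF=\mC$ define
\begin{equation}\label{eq:X}
X_{J,r}=\int_0^\infty u^re^{-(\sigma+L_J)u}\prod_{i\notin J}\big(1-e^{-\lambda_i^2u}\big)\,du .
\end{equation}
The substitution $u=s^2\rho^2$ gives $I_{ext}=\frac12\rho^{b-3}X_{J,r+1}\prod_{i\in J}2\lambda_i$. By (\ref{eq:concept}), (\ref{eq:cases}) and (\ref{eq:intC}),
\begin{equation}\label{eq:fC}
f_p(\sigma)=\frac1{2\sigma}\sum_{r=0}^pc_r\sum_{|J|=p+r+1}(\sigma+L_J)\,X_{J,r+1}\,\la h_{r,p-r}\ra_J .
\end{equation}
We also use (\ref{eq:fC}) for $p=-1$ and $p=N$, where the sum is empty. Differentiation and integration by parts in (\ref{eq:X}) give
\begin{equation}\label{eq:Xrec}
\partial_\sigma X_{J,r}=-X_{J,r+1},\qquad(\sigma+L_J)X_{J,r+1}=(r+1)X_{J,r}+\sum_{i\notin J}\lambda_i^2X_{J\cup i,\,r+1}.
\end{equation}
For unit weights and $|J|=2r+b$, expanding the product in (\ref{eq:X}) shows that $(\sigma+L_J)X_{J,r}$ equals
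\begin{equation}\label{eq:phiext}
\phi_{ext}(r,b)=r!\,(\sigma+2r+b)\sum_{i=0}^{N-2r-b}\binom{N-2r-b}{i}\frac{(-1)^i}{(\sigma+2r+b+i)^{r+1}} .
\end{equation}

\subsubsection{Integrating over $\sigma$}

In the complex case the integral (\ref{eq:cdf}) can be carried out. For $0\le l\le N$ put
\begin{equation}\label{eq:v}
v_l(\sigma)=\sum_{r=0}^l\gamma_r\sum_{|J|=l+r}(\sigma+L_J)\,X_{J,r}\,\la e_{l-r}\ra_J .
\end{equation}

\begin{lemma}\label{lem:tel}
For $0\le l\le N$ we have $v_l'=f_{l-1}-f_l$. As $\sigma\downarrow0$, $v_0\to1$ and $v_l\to0$ for $l\ge1$.
\end{lemma}

\begin{proof}
We write $2\sigma f_l$, $2\sigma f_{l-1}$ and $2\sigma v_l'$ as combinations of the $X_{J,r}$ with $|J|=l+r$ and $0\le r\le l+1$, and compare coefficients. The first already has this form. For the second we use (\ref{eq:Xrec}). For the third we use $\partial_\sigma\la e_b\ra_J=\sigma^{-2}\la S^2e_b\ra_J$ and the following consequence of (\ref{eq:Xrec}):
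\[
\partial_\sigma\big((\sigma+L_J)X_{J,r}\big)=-rX_{J,r}-\sum_{i\notin J}\lambda_i^2X_{J\cup i,\,r+1}.
\]
Fix $J$ and $r$, and put $b=l-r$, so that $|J|=2r+b$. Drop the subscript $J$ and set $c_{-1}=\gamma_{-1}=0$. The coefficient of $X_{J,r}$ is
\begin{align*}
&c_{r-1}(\sigma+L)\la h_{r-1,b+1}\ra&&\mbox{in }2\sigma f_l,\\
&\gamma_r\la h_{r,b-1}\ra+c_{r-1}[h_{r-1,b}]&&\mbox{in }2\sigma f_{l-1},\\
&\gamma_r\big(2\sigma^{-1}(\sigma+L)\la S^2e_b\ra-2r\sigma\la e_b\ra\big)-2\sigma\gamma_{r-1}[e_{b+1}]&&\mbox{in }2\sigma v_l'.
\end{align*}

Let $\bar g_b=Le_b-g_b=\sum_{|B|=b}L_{J\setminus B}\tau^B$. Counting subsets gives
\[
\mathcal D(Se_b)=h_{r,b-1}+\bar g_b,\qquad\mathcal De_{b+1}=2r\,e_b,\qquad\mathcal D\bar g_{b+1}=(2r-1)\bar g_b .
\]
In particular, by (\ref{eq:ibp2}),
\[
2\sigma^{-1}(\sigma+L)\la S^2e_b\ra=\la h_{r,b-1}\ra+\la\bar g_b\ra+2[Se_b].
\]
If $r=0$, then $|J|=b$, so $\bar g_b=0$ and $[Se_b]=0$, and the coefficients agree.

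If $r\ge1$, then $\gamma_r=\frac{2r-1}2c_{r-1}$ and $\gamma_{r-1}=rc_{r-1}$. The required identity becomes
\begin{equation}\label{eq:star}
(\sigma+L)\la(2r-1)Se_{b+1}+g_{b+2}\ra=[g_{b+1}]+2r\sigma[e_{b+1}]+r(2r-1)\sigma\la e_b\ra-\tfrac{2r-1}2\la\bar g_b\ra .
\end{equation}
By (\ref{eq:ibp2}),
\begin{equation}\label{eq:s1}
(\sigma+L)\la Se_{b+1}\ra=r\sigma\la e_b\ra+\sigma[e_{b+1}].
\end{equation}
Next, sum (\ref{eq:ibp1}) with $P=\tau^B$ over $|B|=b+1$ and $i\in J\setminus B$. This gives $\la g_{b+2}\ra=[e_{b+1}]-\sigma^{-1}\la S\bar g_{b+1}\ra$. Multiply by $\sigma+L$, apply (\ref{eq:ibp2}), and use $[\bar g_{b+1}]=L[e_{b+1}]-[g_{b+1}]$. The result is
\begin{equation}\label{eq:s2}
(\sigma+L)\la g_{b+2}\ra=\sigma[e_{b+1}]+[g_{b+1}]-\tfrac{2r-1}2\la\bar g_b\ra .
\end{equation}
Adding $2r-1$ times (\ref{eq:s1}) to (\ref{eq:s2}) gives (\ref{eq:star}).

Finally, let $\sigma\downarrow0$. If $J\ne\emptyset$, then $X_{J,r}$ stays bounded and $\la e_b\ra_J\to0$ by dominated convergence. The empty set occurs only in $v_0=\sigma X_{\emptyset,0}$, which tends to $1$.
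\end{proof}

We can now state the main result.

\begin{theorem}[Exact performance over $\mR$ and $\mC$ -- finite dimensions]\label{thm:main}
Let $A\in\mF^{m\times n}$ be standard Gaussian. Let $\tilde\x\in\mF^n$ and the weights $\lambda_i\ge0$ be arbitrary but fixed, and let $N$, $p$ and $\sigma>0$ be as in (\ref{eq:params}). If $p<0$, then $p_{err}=1$. If $0\le p\le N$, the following hold.
\begin{enumerate}
\item[(i)] $p_{err}=\int_0^\sigma f_p(\sigma')\,d\sigma'$, where $f_p$ is given by (\ref{eq:fR}) for $\mF=\mR$ and by (\ref{eq:fC}) for $\mF=\mC$.
\item[(ii)] For $\mF=\mC$, the numbers $v_0,\dots,v_N$ in (\ref{eq:v}) sum to $1$, and
\[
p_{err}=\sum_{l=p+1}^Nv_l .
\]
\item[(iii)] For the complex partial $\ell_1$, formula (\ref{eq:main}) holds. In it, $\phi_{int}$ and $\phi_{ext}$ are given by (\ref{eq:phiint}) and (\ref{eq:phiext}) with $\sigma=k-k_\eta$ and $N=n-k$.
\end{enumerate}
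\end{theorem}

\begin{proof}
The case $p<0$ and part (i) were established above. By Lemma \ref{lem:tel}, $v_0+\dots+v_p$ has derivative $-f_p$ and tends to $1$ as $\sigma\downarrow0$. By (i) it equals $1-p_{err}$. Taking $p=N$ shows that the total sum is $1$, which proves (ii). For (iii), put $b=l-r$ in (\ref{eq:v}) and use
\[
\gamma_r\binom N{2r+b}4^r\binom{2r+b}b=\frac{N!}{r!\,r!\,b!\,(N-2r-b)!}.\qedhere
\]
\end{proof}

If equations are added one at a time, then $v_l$ is the probability that recovery first succeeds with exactly $|T|+l$ of them.

\subsection{Concrete values -- complex partial $\ell_1$}

The two extreme cases of (\ref{eq:main}) can be checked directly. Let $U_0,\dots,U_N$ be the moduli of independent standard complex Gaussians. For $m=k$ the matrix $G$ is a single column, and the probability of success is
\[
\mP\big(U_0^2>\sigma\max_{i\ge1}U_i^2\big)=\prod_{i=1}^N\frac i{\sigma+i}=\phi_{ext}(0,0)=v_0 .
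\]
For $m=n-1$ the null space is a line, and the probability of failure is
\[
\mP\big(\sqrt\sigma\,U_0>U_1+\dots+U_N\big)=\mE e^{-(U_1+\dots+U_N)^2/\sigma}=\phi_{int}(0,N)=v_N .
\]
A term with $r\ge1$ first enters the probability of success at $m=k+1$. For $N\ge2$ the theorem gives
\[
1-p^{(p)}_{err}(k,k+1,n,k_\eta)=(1+\sigma)\prod_{i=1}^N\frac i{\sigma+i}+\binom N2\sqrt{\frac\sigma{\sigma+2}}\,\arccos\Big(\frac1{\sigma+1}\Big)\,\phi_{ext}(1,0).
\]
Table \ref{tab:small} shows a complete small example.

\begin{table}[h]
\centering
\caption{Exact values of $p^{(p)}_{err}$ over $\mC$; $k=1$, $n=4$, $k_\eta=0$}\label{tab:small}\vspace{.1in}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c||c|c|c|c||}\hline\hline
$m$&$1$&$2$&$3$&$4$\\\hline
$p^{(p)}_{err}$&$\frac34$&$\frac12-\frac{7\pi}{48\sqrt3}\approx0.2355$&$\frac14-\frac{\pi}{8\sqrt3}\approx0.0233$&$0$\\\hline\hline
\end{tabular}
\end{table}

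\subsection{Asymptotics}\label{sec:asym}

We now consider the complex partial $\ell_1$ as $N\to\infty$, with $\vartheta=\sigma/N$ in a compact subset of $(0,\infty)$. The tools are classical: exponential tilting and a local limit estimate, as in \cite{BR}, and Laplace's method.

Let $\psi_i(y)=\int_0^\infty\mu^ie^{-\mu^2-2y\mu}d\mu$. Then $\psi_i'=-2\psi_{i+1}$, $2\psi_1=1-2y\psi_0$ and $2\psi_2=\psi_0-2y\psi_1$. For $x,y>0$, $\theta\in\mR$ and $\zeta=e^{\theta/2}$, define
\[
Z=1-e^{-x^2}+2e^{-x^2}\big(\zeta x\psi_0(y)+\zeta^2\psi_1(y)\big),\qquad\Theta(x,y,\theta)=\log Z+\vartheta(y^2-x^2).
\]
Let $(d_i,\mu_i)$, $1\le i\le N$, be independent pairs in $\{0,1,2\}\times[0,\infty)$ with the following law. The point $(0,0)$ has mass $(1-e^{-x^2})/Z$. On $d=1$ and on $d=2$ the densities in $\mu$ are, respectively,
\[
2\zeta x\,e^{-x^2-\mu^2-2y\mu}/Z\qquad\mbox{and}\qquad2\zeta^2\mu\,e^{-x^2-\mu^2-2y\mu}/Z .
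\]
For $t=1,2$ put $a_t=\mP(d_1=t)$ and $N_t=|\{i:d_i=t\}|$. Let $D=\sum_id_i$ and $S=\sum_i\mu_i$. With $u=x^2$ in (\ref{eq:X}), formula (\ref{eq:v}) reads, for every $y$ and $\theta$,
\begin{equation}\label{eq:tilt}
v_l=e^{-l\theta}\int_0^\infty2x\,e^{N\Theta(x,y,\theta)}\ \mE\Big[{\bf 1}_{\{D=2l\}}\,\gamma_{N_1/2}\,(\sigma+N_1+N_2)\,e^{-(S-\sigma y)^2/\sigma}\Big]\,dx .
\end{equation}

\paragraph{The saddle point.} Differentiation gives
\begin{align}
\Theta_x&=a_1/x+2(y/\zeta-x)a_1+2x(\zeta^{-2}-1)a_2-2\vartheta x,\label{eq:Tx}\\
\Theta_y+\zeta\Theta_x&=2(y-\zeta x)(\vartheta+a_1+a_2).\label{eq:Ty}
\end{align}
On the line $y=\zeta x$ we have $Z=1+2(\zeta^2-1)e^{-x^2}\psi_1(y)$. There the equation $\Theta_y=0$ becomes
\begin{equation}\label{eq:saddle}
\frac{\vartheta\,e^{y^2/\zeta^2}}{2\psi_1(y)}+\vartheta(\zeta^2-1)=1+\frac{\zeta^2\psi_2(y)}{y\,\psi_1(y)} .
\end{equation}
The left side has positive derivative and tends to infinity. The right side decreases from infinity, since $\psi_2/\psi_1$ decreases by the Cauchy--Schwarz inequality. So (\ref{eq:saddle}) has a unique root $y_\theta$, which is smooth in $(\theta,\vartheta)$. Put $x_\theta=y_\theta/\zeta$. By (\ref{eq:Ty}), both $\Theta_x$ and $\Theta_y$ vanish at $(x_\theta,y_\theta,\theta)$. With all quantities evaluated at this point, define
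\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\Theta,\qquad\Delta=\Theta_{xy}^2-\Theta_{xx}\Theta_{yy},\qquad
\mathcal C(\theta)=2x_\theta(\vartheta+a_1+a_2)\sqrt{\frac{2\vartheta}{a_1\Delta}} .
\end{equation}

We need three properties of this point.

1) \emph{The point $x_\theta$ is the unique maximizer of $\Theta(\cdot,y_\theta,\theta)$, and $\Theta_{xx}<0$ there.} As a function of $u=x^2$ we have $Z=1+e^{-u}(C_1\sqrt u+C_2)$ with $C_1>0$. Hence
\[
Z_u=e^{-u}\Big(\frac{C_1}{2\sqrt u}-C_1\sqrt u-C_2\Big).
\]
This is positive with negative derivative on an initial interval, and nonpositive afterwards. So $\Theta_u=Z_u/Z-\vartheta$ has exactly one zero, and its derivative there is negative.

2) \emph{We have $\Delta>0$ and $\Lambda''>0$.} The Hessian $\mathcal H$ of $\Theta$ in $(y,\theta)$ is the covariance matrix of $(-2\mu_1,d_1/2)$ plus ${\rm diag}(2\vartheta,0)$. It is positive definite, and so $\Delta>0$. Let ${\bf q}=(\Theta_{xy},\Theta_{x\theta})^T$. Computing the determinant of the full Hessian of $\Theta$ by two different Schur complements gives
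\begin{equation}\label{eq:schur}
\Delta\,\Lambda''=\det\mathcal H\cdot\big({\bf q}^T\mathcal H^{-1}{\bf q}-\Theta_{xx}\big)>0 .
\end{equation}

3) \emph{The derivative $\Lambda'=a_1/2+a_2$ maps $\mR$ onto $(0,1)$.} By (\ref{eq:Tx}), $a_1/(2x^2)+(\zeta^{-2}-1)a_2=\vartheta$. As $\zeta\to0$, this gives $a_2\to0$ and $a_1\le2\vartheta x^2$. Also $a_1\le\sqrt\pi\zeta x/(e^{x^2}-1)\le\sqrt\pi\zeta/x$, so $a_1^3\le2\pi\vartheta\zeta^2\to0$. As $\zeta\to\infty$, equation (\ref{eq:saddle}) keeps $y_\theta$ bounded. Then $x_\theta\to0$ and $a_2\to1$.

\paragraph{Evaluation of (\ref{eq:tilt}).} Let $l/N$ stay in a compact subset of $(0,1)$. Choose $\theta$ with $\Lambda'(\theta)=l/N$, and take $y=y_\theta$. To prove a uniform estimate it suffices to consider sequences along which $(\vartheta,\theta)$ converges.

The expectation in (\ref{eq:tilt}) is at most $\sigma+N$, and $Z$ is bounded in $x$. By 1), values of $x$ outside a small neighborhood of $x_\theta$ contribute an exponentially small multiple of $e^{N\Lambda(\theta)-l\theta}$. Inside the neighborhood, the law of $(d_1,\mu_1)$ has a nondegenerate covariance, an atom at the origin, and a density on $d=1$. Hence, for some $c>0$,
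\begin{equation}\label{eq:cf}
\big|\mE e^{\ii\omega d_1+\ii\omega'\mu_1}\big|\le e^{-c\omega^2}\qquad(|\omega|\le\pi,\ \omega'\in\mR).
\end{equation}
In particular $\mP(D=2l)=O(N^{-1/2})$.

Put $x=x_\theta+t/\sqrt N$ with $t$ fixed, and let $U$ be an independent ${\cal N}(0,1)$ variable. The vector
\[
\big(\sqrt{2\sigma}\,U-2(S-\sigma y),\ D/2-l\big)
\]
has mean $t\sqrt N{\bf q}+O(1)$ and covariance $N(\mathcal H+o(1))$. The expectation $\mE[{\bf 1}_{\{D=2l\}}e^{-(S-\sigma y)^2/\sigma}]$ is $2\sqrt{\pi\sigma}$ times the density of this vector at the origin, taken with respect to Lebesgue measure times counting measure on $\frac12\mathbb Z$. Compute this density by Fourier inversion and scale both frequencies by $N^{-1/2}$. The integrand is dominated, by (\ref{eq:cf}) in one frequency and by the characteristic function of $U$ in the other. The central limit theorem therefore gives
\[
\mE\big[{\bf 1}_{\{D=2l\}}e^{-(S-\sigma y)^2/\sigma}\big]=(1+o(1))\,\frac{\sqrt{\pi\sigma}}{2\pi N\sqrt{\det\mathcal H}}\,e^{-t^2{\bf q}^T\mathcal H^{-1}{\bf q}/2}.
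\]

By Hoeffding's inequality, $N_1/N$ and $N_2/N$ deviate from their means by a fixed amount only with exponentially small probability. Since $\gamma_r\sim(\pi r)^{-1/2}$, the factor $\gamma_{N_1/2}(\sigma+N_1+N_2)$ may be replaced by $\sqrt{2N/(\pi a_1)}\,(\vartheta+a_1+a_2)$. The same facts show that the expectation in (\ref{eq:tilt}) is bounded throughout the neighborhood. Finally, $e^{N(\Theta-\Lambda)}$ is at most $e^{-c't^2}$ there, and it equals $(1+o(1))e^{\Theta_{xx}t^2/2}$ for fixed $t$. Dominated convergence in $t$ and (\ref{eq:schur}) yield
\begin{equation}\label{eq:local}
v_l=(1+o(1))\,\frac{\mathcal C(\theta)}{\sqrt{2\pi N\Lambda''(\theta)}}\,e^{N\Lambda(\theta)-l\theta},\qquad\Lambda'(\theta)=\frac lN .
\end{equation}
For bounded $\theta$, (\ref{eq:tilt}) and 1) also give the crude bound
\begin{equation}\label{eq:crude}
v_{l'}=O(N)\,e^{N\Lambda(\theta)-l'\theta}\qquad\mbox{for all }0\le l'\le N .
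\end{equation}

\paragraph{The values at $\theta=0$.} Here $x=y$, $Z=1$ and $\Lambda(0)=0$. Equation (\ref{eq:saddle}) and the definitions of $a_1,a_2$ give
\begin{equation}\label{eq:x0}
\tfrac{\sqrt\pi}2\erfc(x_0)=\vartheta x_0,\qquad a_1=2\vartheta x_0^2,\qquad a_2=e^{-x_0^2}-2\vartheta x_0^2 .
\end{equation}
Differentiating (\ref{eq:Ty}) gives $\Theta_{yy}+\Theta_{xy}=-(\Theta_{xx}+\Theta_{xy})=2(\vartheta+a_1+a_2)$. Hence $\Delta=4(\vartheta+a_1+a_2)^2$ and $\mathcal C(0)=1$. With $\epsilon=e^\theta-1$,
\[
\Theta(x,\zeta x,\theta)=\epsilon\big(2e^{-x^2}\psi_1(x)+\vartheta x^2\big)-\epsilon^2\big(2xe^{-x^2}\psi_2(x)+2e^{-2x^2}\psi_1(x)^2\big)+O(\epsilon^3).
\]
The first bracket is stationary at $x_0$, and $x_\theta-x_0=O(\epsilon)$. Therefore
\begin{equation}\label{eq:meanvar}
\Lambda'(0)=e^{-x_0^2}-\vartheta x_0^2,\qquad\Lambda''(0)=a_2(1-a_2+2x_0^2)-\vartheta x_0^2 .
\end{equation}

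\begin{theorem}[Complex partial $\ell_1$ -- transition window and sharp tails]\label{thm:asym}
Let $\mF=\mC$, $N=n-k\to\infty$ and $p=m-k$. Suppose that $\vartheta=(k-k_\eta)/N$ stays in a compact subset of $(0,\infty)$. Let $\Lambda$ and $\mathcal C$ be as in (\ref{eq:Lambda}), so that $\Lambda'(0)$ and $\Lambda''(0)$ are given by (\ref{eq:x0}) and (\ref{eq:meanvar}).
\begin{enumerate}
\item[(i)] With $\Phi$ the standard normal distribution function,
\[
\sup_m\left|\,p^{(p)}_{err}(k,m,n,k_\eta)-\Phi\left(\frac{k+N\Lambda'(0)-m}{\sqrt{N\Lambda''(0)}}\right)\right|\to0 .
\]
\item[(ii)] Suppose that $p/N$ stays bounded away from $0$, $\Lambda'(0)$ and $1$ within $(0,1)$, and let $\Lambda'(\theta)=p/N$. Then
\[
(1+o(1))\,\frac{\mathcal C(\theta)\,e^{N\Lambda(\theta)-p\theta}}{|e^\theta-1|\sqrt{2\pi N\Lambda''(\theta)}}=
\begin{cases}p^{(p)}_{err}(k,m,n,k_\eta),&\theta>0,\\[2pt]1-p^{(p)}_{err}(k,m,n,k_\eta),&\theta<0.\end{cases}
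\]
\end{enumerate}
\end{theorem}

\begin{proof}
The exponent in (\ref{eq:local}) is $-N\Lambda^*(l/N)$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. It is convex with derivative $\theta$. It vanishes at $\Lambda'(0)$, and its second derivative there is $1/\Lambda''(0)$.

For $l=N\Lambda'(0)+O(\sqrt N)$, since $\mathcal C(0)=1$, (\ref{eq:local}) is a local central limit theorem for the probability distribution $(v_l)$. This implies convergence of the distribution functions, which is uniform because $\Phi$ is continuous. Theorem \ref{thm:main}(ii) now gives (i).

For (ii), let $\theta>0$ and fix a small $\varepsilon>0$. By (\ref{eq:local}), $v_{p+i}/v_p=e^{-i\theta}+o(1)$ for fixed $i$. By convexity, $v_{p+i}/v_p=O(e^{-i\theta})$ for $0\le i\le\varepsilon N$. By (\ref{eq:crude}), the terms with $i>\varepsilon N$ sum to $o(v_p)$. Hence $\sum_{l>p}v_l\sim v_p/(e^\theta-1)$. For $\theta<0$ the same argument gives $\sum_{l\le p}v_l\sim v_p/(1-e^\theta)$.
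\end{proof}

In the linear regime $k=\beta n$, $k_\eta=\eta k$, we have $\vartheta=(1-\eta)\beta/(1-\beta)$. The transition is then located at $m/n=\beta+(1-\beta)(e^{-x_0^2}-\vartheta x_0^2)$. For $\eta=0$ this is the curve of \cite{MAYB}.

\section{Hidden partial $\ell_1$ -- finite dimensional analysis over $\mR$ and $\mC$}\label{sec:hid}

For the hidden partial $\ell_1$, the parameters in (\ref{eq:params}) are $|T|=k+|\kappa|-k_\eta$ and $\sigma=k-k_\eta$, and the weights outside $T$ equal $1$. These are also the parameters of a partial $\ell_1$ problem with sparsity $k+|\kappa|-k_\eta$ and $|\kappa|$ known indices. This gives the following statement. For $\mF=\mR$ and $|\kappa|=k$ it is the reduction in \cite[Theorem 4]{StoPar}.

\begin{theorem}[Exact hidden partial $\ell_1$ performance over $\mR$ and $\mC$]\label{thm:hid}
Let $A\in\mF^{m\times n}$ be standard Gaussian. Let $\kappa$ be a fixed set with $|\kappa\cap\supp(\tilde\x)|=k_\eta<k$. Then
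\[
p^{(hp)}_{err}=p^{(p)}_{err}\big(k+|\kappa|-k_\eta,\ m,\ n,\ |\kappa|\big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $p_{err}$ depends only on the field, on $N$, $p$ and $\sigma$, and on the weights outside $T$.
\end{proof}

For $\mF=\mC$, formula (\ref{eq:main}) and Theorem \ref{thm:asym} therefore apply after this substitution. In particular, for $|\kappa|=k=\beta n$ and $k_\eta=\eta k$ one takes $N=(1-(2-\eta)\beta)n$ and $\vartheta=(1-\eta)\beta n/N$. The transition is centered at $m=(2-\eta)\beta n+N\Lambda'(0)$ and has width $\sqrt{N\Lambda''(0)}$.

\section{Conclusion}

We extended the exact finite dimensional characterization of the partial and hidden partial $\ell_1$ from real to complex Gaussian systems, with arbitrary weights. In place of the conic Crofton formula, we counted the saddle points of the program that searches for a dual certificate. The count is explicit because the phases of the active constraints can be absorbed into the matrix. The covariance that enters the Jacobian is then real.

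The complex formula has the same shape as the real one: a positive sum of products of internal and external factors. It determines the Gaussian profile of the complex phase transition, and both tails up to a factor $1+o(1)$. The absorption of phases is not available when several jointly sparse vectors are measured by one matrix, and our argument does not cover that case.

\end{document}
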